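\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{A short proof of Duursma's outer bound for exact repair codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Duursma proved an outer bound for exact-repair regenerating codes that combines an arbitrary number of cut-set bounds, indexed by sets of nodes with empty intersection. We show that it follows from an inequality with only two cut-set terms, and we prove that inequality with two applications of submodularity and one averaging step. The argument covers all parameters of the original theorem, for linear and nonlinear codes, and shows that one term of the bound can be dropped. The same preliminary estimates give Duursma's second outer bound, under the size restriction used in its original proof.
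\end{abstract}

\section*{Introduction}

An $(n,k,d)$ regenerating code, with $k \leq d < n$, spreads a file of size $B$ over $n$ nodes of capacity $\alpha$. Any $k$ nodes determine the file, and a lost node can be restored from any $d$ others, each of which sends a message of size at most $\beta$. The model is due to Dimakis, Godfrey, Wu, Wainwright and Ramchandran \cite{DGWWR10}, who proved the cut-set bounds
\begin{equation} \label{cut}
B \leq B_q := q\alpha + T_q, \qquad T_q := \sum_{i=q}^{k-1} (d-i)\beta \qquad (0 \leq q \leq k).
\end{equation}
These describe the trade-off for functional repair, where the contents of a node may change when it is restored. We consider exact repair, where they may not.

Tian \cite{T14} showed that exact repair is more restrictive, by proving $3B \leq 4\alpha+6\beta$ for $(4,3,3)$ codes. Sasidharan, Senthoor and Kumar \cite{SSK13} found a gap between the two trade-offs for every $k \geq 3$. Duursma then showed that the gap can be an arbitrarily large multiple of $\beta$. His main theorem is the following \cite[Introduction and Theorem 3.2]{D14}.

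\begin{quote}
\emph{Suppose that $q,\ell,m \geq 1$ and $q+\ell+m \leq k$. If the sets $V_1,\ldots,V_{N-2} \subseteq \{\ell+m+1,\ldots,d+1\}$ have no common element and have sizes $q_i \leq k-\ell-m$, then every exact-repair code satisfies}
\begin{equation} \label{D}
N B \leq B_q + \sum_{i=1}^{N-2} B_{q_i} + B_{\ell+m} - \ell m \beta.
\end{equation}
\end{quote}

The proof in \cite{D14} builds $N$ cuts and divides each of them into two pieces, in such a way that the first piece of each cut determines the second pieces of all later cuts. We show that no coordination between the cuts is needed. Each term $B_{q_i}$ can be estimated on its own, by the following inequality (Proposition \ref{two}).

\begin{quote}
\emph{For $\ell,m \geq 1$ with $\ell+m<k$, and for $0 \leq p \leq k-\ell-m$, every exact-repair code satisfies}
\begin{equation} \label{main}
B_p - B \;\geq\; \Bigl(1-\frac{p}{d+1-\ell-m}\Bigr) \bigl( B - B_{\ell+m} + \ell m\beta \bigr).
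\end{equation}
\end{quote}

When the $V_i$ have no common element, the coefficients for $p=q_1,\ldots,q_{N-2}$ add up to at least one. This gives (\ref{D}), and the term $B_q$ turns out to be superfluous.

The division of $\ell+m$ nodes into groups of sizes $\ell$ and $m$ is taken from \cite{D14}. Estimating repair messages together with the nodes that they repair goes back to Shah, Rashmi, Kumar and Ramchandran \cite{SRKR12} and to \cite{SSK13}, where it is done one repaired node at a time. Our averaging step is a weak form of Han's inequality \cite{H78}, which Tandon and Mohajer \cite{TM14} have used for storage systems. The contribution here is the reduction to (\ref{main}) and the proof of (\ref{main}) from these ingredients.

Further outer bounds appear in \cite{D19,MT15,S16}. The rate region is now known for $k=3$ \cite{S16,EM20}, for $k=4$ \cite{M26}, for $k=d$ \cite{T26}, and for linear codes \cite{T27}. The last three results use conditional copies of random variables or ranks of lifted subspaces, and none of the four covers all the codes to which (\ref{D}) applies. We know of no earlier proof of (\ref{D}) in its full range other than the original one. Our aim is a simpler proof, and we do not claim to improve the best known outer bounds.

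Section \ref{S:1} fixes notation and shows the argument for a $(4,3,3)$ code. Section \ref{S:2} proves two standard estimates, and Section \ref{S:3} proves (\ref{main}) and (\ref{D}). Section \ref{S:4} derives the second outer bound of \cite{D14} from the same estimates. Section \ref{S:5} compares the two proofs of (\ref{D}) and gives examples.

\section{The constraints on the random variables} \label{S:1}

We use only the nodes $1,\ldots,d+1$, each of them repaired by the other $d$. Write $F$ for the file, $W_i$ for the contents of node $i$, and $S_i^j$ for the message from node $i$ to node $j$. For disjoint sets of nodes $I$ and $J$, put $W_J=(W_j : j \in J)$ and $S_I^J=(S_i^j : i \in I, j \in J)$. Juxtaposition denotes a joint variable, and $X$ \emph{determines} $Y$ if $H(Y|X)=0$. Throughout, a code is a family of such variables with
\[
H(F)=B, \qquad H(W_i) \leq \alpha, \qquad H(S_i^j) \leq \beta,
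\]
in which any $k$ of the $W_i$ determine $F$, each $W_i$ determines the messages $S_i^j$, and the $d$ messages to node $j$ determine $W_j$. Neither symmetry nor linearity is assumed. We use submodularity in the form
\begin{equation} \label{sub}
H(XY)+H(Z) \leq H(X)+H(Y) \qquad \text{if each of $X$ and $Y$ determines $Z$.}
\end{equation}

\subsection{The argument for a $(4,3,3)$ code}

This case serves only as an illustration. Let $R=\{1,2\}$, $U=\{3,4\}$ and $X=W_R S_U^R$. Both $W_2S_U^1$ and $W_1S_U^2$ determine $W_R$, and $H(W_R) \geq B-\beta$. So (\ref{sub}) gives
\[
H(X)+B-\beta \leq 2\alpha+4\beta.
\]
Since $S_U^R$ and $S_2^1$ together determine $X$, one of the two nodes in $U$, say node $3$, has $2H(S_3^R) \geq H(X)-\beta$. Both $W_3$ and $X$ determine $S_3^R$, and together they determine the file. So (\ref{sub}) gives
\[
2B \leq 2\bigl(\alpha+H(X)-H(S_3^R)\bigr) \leq 2\alpha+H(X)+\beta.
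\]
The sum of the two inequalities is Tian's bound $3B \leq 4\alpha+6\beta$.

\section{Two configurations} \label{S:2}

Both estimates below come from repairing nodes one after another, as in the usual proof of (\ref{cut}).

\begin{proposition} \label{basic}
Let $R$ be a set of $r \leq k$ nodes and let $U$ be its complement, of size $u=d+1-r$. For $L \subseteq R$ of size $\ell$,
\begin{align}
B &\leq H(W_R)+T_r, \label{A} \\
H(W_L \,|\, W_{R \setminus L} S_U^L) &\leq \tbinom{\ell}{2}\beta. \label{B}
\end{align}
\begin{proof}
Any $i$ nodes determine $i$ of the $d$ messages to a further node, so that node adds at most $(d-i)\beta$ to their entropy. Enlarging $R$ to $k$ nodes gives (\ref{A}). For (\ref{B}), repair the nodes of $L$ in increasing order. The only messages that have to be supplied are the $S_i^j$ with $i,j \in L$ and $i>j$.
\end{proof}
\end{proposition}

Inequality (\ref{A}) implies (\ref{cut}), and (\ref{B}) implies
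\begin{equation} \label{C}
H(W_R S_U^L) \leq (r-\ell)\alpha + \ell u \beta + \tbinom{\ell}{2}\beta.
\end{equation}

\section{First outer bound} \label{S:3}

\begin{proposition} \label{two}
Let $\ell,m \geq 1$, $r=\ell+m<k$ and $0 \leq p \leq k-r$. With $u=d+1-r$ and $\theta=1-p/u$,
\[
(1+\theta)B \leq B_p + \theta\,(B_r-\ell m\beta).
\]
\begin{proof}
Partition the nodes into sets $L,M,U$ of sizes $\ell,m,u$. Put $R=L \cup M$ and
\[
h = H(W_RS_U^R)-\tbinom{r}{2}\beta.
\]
Apply (\ref{sub}) to $W_RS_U^L$ and $W_RS_U^M$, which both determine $W_R$. By (\ref{C}) and $\binom{\ell}{2}+\binom{m}{2}=\binom{r}{2}-\ell m$,
\begin{equation} \label{step1}
h+H(W_R) \leq r\alpha+ru\beta-\ell m\beta.
\end{equation}

The chain rule writes $H(S_U^R)$ as a sum of $u$ terms, one for each $S_i^R$ with $i \in U$. Let $V \subseteq U$ index the $p$ largest terms. Removing conditions can only increase these terms, so
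\[
H(S_V^R) \geq \frac{p}{u}\, H(S_U^R) \geq \frac{p}{u}\, h,
\]
where the second inequality is (\ref{B}) with $R$ in place of $L$. Apply (\ref{sub}) to $W_V$ and $W_RS_U^R$, which both determine $S_V^R$. This gives
\begin{equation} \label{step2}
H(W_VW_R) \leq p\alpha+\tbinom{r}{2}\beta+\theta h.
\end{equation}

As $\theta \geq 0$, we may add $\theta$ times (\ref{step1}) to (\ref{step2}):
\[
H(W_VW_R)+\theta H(W_R) \leq p\alpha+\Bigl(\tbinom{r}{2}+r(u-p)\Bigr)\beta+\theta\,(r\alpha-\ell m\beta).
\]
The middle term on the right equals $T_p-T_{p+r}$. Add $T_{p+r}+\theta T_r$ to both sides and use (\ref{A}) for the sets $V \cup R$ and $R$.
\end{proof}
\end{proposition}

\begin{theorem} \label{first}
Let $\ell,m \geq 1$ with $\ell+m<k$. Let $V_1,\ldots,V_t \subseteq \{\ell+m+1,\ldots,d+1\}$, $t \geq 1$, have no common element and have sizes $q_i \leq k-\ell-m$. Then
\[
(t+1)B \leq \sum_{i=1}^t B_{q_i}+B_{\ell+m}-\ell m\beta.
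\]
Taking $t=N-2$ and adding $B \leq B_q$ gives Duursma's bound (\ref{D}).
\begin{proof}
The complements of the $V_i$ cover a set of size $u=d+1-\ell-m$, so $\sum_i (1-q_i/u) \geq 1$. Put $g=B-B_{\ell+m}+\ell m\beta$. By the proposition and (\ref{cut}),
\[
\sum_{i=1}^t (B_{q_i}-B) \geq \sum_{i=1}^t (1-q_i/u)\max(g,0) \geq g. \qedhere
\]
\end{proof}
\end{theorem}

\begin{corollary}
If $k=2p$ and $d=3p$ with $p \geq 2$, then $B \leq B_p-(p^2-1)\beta/12$.
\begin{proof}
In Proposition \ref{two} take $\ell=\lfloor p/2 \rfloor$ and $m=\lceil p/2 \rceil$. Then $r=p$, $\ell m \geq (p^2-1)/4$ and $\theta/(1+\theta)=(p+1)/(3p+2)>1/3$.
\end{proof}
\end{corollary}

The corresponding statement in \cite[Corollary 3.3]{D14} has $16$ in place of $12$.

\section{Second outer bound} \label{S:4}

For completeness we also prove \cite[Theorem 4.2]{D14}. Here the argument is essentially that of \cite[Proposition 2]{SSK13} and \cite{D14}. The one simplification is that it suffices to treat a single helper node.

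\begin{proposition} \label{row}
Let $L$ be a set of $\ell$ nodes, let $i \notin L$, and let $1 \leq \ell \leq p<k$. Then
\[
H(S_i^L)+\ell B \leq \ell\beta+B_p+(\ell-1)(B_{p-1}-\beta).
\]
\begin{proof}
Choose $R \supseteq L$ of size $p$ whose complement $U$ contains $i$. Both $W_i$ and $W_RS_U^L$ determine $S_i^L$, so
\[
H(S_i^L)+H(W_iW_R) \leq \alpha+H(W_RS_U^L).
\]
By subadditivity conditional on $W_R$, and by (\ref{C}) for one-element sets,
\[
H(W_RS_U^L)+(\ell-1)H(W_R) \leq \sum_{j \in L} H(W_RS_U^j) \leq \ell\,(B_{p-1}-T_p).
\]
Add the two inequalities and use (\ref{A}) for $R \cup \{i\}$ and $R$. The result is
\[
H(S_i^L)+\ell B \leq \ell B_{p-1}+\alpha-(d-p)\beta.
\]
Now substitute $\alpha-(d-p)\beta=B_p-B_{p-1}+\beta$.
\end{proof}
\end{proposition}

\begin{theorem}[Duursma] \label{second}
Let $0 \leq q \leq k$, and take pairwise disjoint nonempty rectangles $M \times L$ inside $\{(i,j) : q<j \leq k,\ j<i \leq d+1\}$. For each rectangle put $\ell=|L|$ and $m=|M|$, and choose an integer $r$ with $\ell \leq r \leq k-m$. Then
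\[
B+\sum_{(M,L)} \ell B \leq B_q+\sum_{(M,L)} \bigl( B_{r+m-1}+(\ell-1)(B_{r+m-2}-\beta) \bigr).
\]
\begin{proof}
The variables $W_1,\ldots,W_q$ and the messages $S_i^j$ with $q<j \leq k$ and $i>j$ determine $W_{q+1},\ldots,W_k$ in turn, and hence the file. Grouping the messages in each rectangle gives
\[
B \leq B_q+\sum_{(M,L)} \bigl( H(S_M^L)-\ell m\beta \bigr).
\]
For any $i \in M$ we have $H(S_M^L)-\ell m\beta \leq H(S_i^L)-\ell\beta$. Apply Proposition \ref{row} with $p=r+m-1$.
\end{proof}
\end{theorem}

In \cite{D14} the condition $r+m \leq k$ is stated in Proposition 4.1, on which the theorem rests, and is not repeated in the theorem. It cannot be omitted. For the $(4,2,3)$ code with $(B,\alpha,\beta)=(4,2,1)$ in the introduction of \cite{D14}, the choice $q=0$, $r=2$ with rectangles $\{3\} \times \{1,2\}$ and $\{4\} \times \{1,2\}$ would give $20 \leq 19$.

\section{Comparing the proofs and the bounds} \label{S:5}

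The original proof of (\ref{D}) chooses a partition of $U$ adapted to the sets $V_i$. It then constructs $N$ cuts of three different kinds and splits each into pieces $A_i$ and $a_i$. One has to verify that $A_i$ determines $a_j$ for all $i<j$, and that $a_1,\ldots,a_{N-1}$ determine $a_N=S_M^L$. A separate proposition on such sequences converts this into the saving $\ell m\beta$.

The proof in Section \ref{S:3} has no adapted partition, no sequence of cuts and no compatibility conditions. It bounds the single entropy $H(W_RS_U^R)$ from above in (\ref{step1}) and from below in (\ref{step2}), whatever the value of $N$. The saving is the count $\binom{\ell+m}{2}-\binom{\ell}{2}-\binom{m}{2}$, and the sets $V_i$ enter only through the sum of their sizes.

The resulting bound is sharper in two respects. The term $B_q$ is absent, which was observed in \cite[Example 3.4]{D14} for $\ell=m=1$. Also, the weight $1/\theta$ of $B_p$ relative to $B_r$ need not be rounded up to an integer. We give an example of each.

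\begin{example}
For an $(8,6,7)$ code, Proposition \ref{two} with $\ell=m=p=2$ has $\theta=1/2$ and gives
\[
3B \leq 2B_2+B_4-4\beta=8\alpha+29\beta.
\]
Adding $B \leq B_2$ returns the bound $4B \leq 10\alpha+43\beta$ of \cite[Example 3.6]{D14}. At $\alpha=5\beta$, the gap to the cut-set value $24\beta$ grows from $3\beta/4$ to $\beta$.
\end{example}

\begin{example}
For $k=3$ and $d \geq 3$, the choice $\ell=m=p=1$ has $\theta=(d-2)/(d-1)$ and gives
\[
(2d-3)B \leq (3d-5)\alpha+(3d^2-10d+9)\beta.
\]
Equality holds for $(B,\alpha,\beta)=(3d-3,\,d,\,1)$ and for $(3d^2-9d+8,\ d^2-3d+3,\ d-1)$. These are the parameters of the cascade codes of modes $1$ and $2$ \cite[Theorem 1]{EM20}. So the proposition recovers a full segment of the known optimal trade-off for $k=3$ \cite{S16}.
\end{example}

\end{document}
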